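# A Short Proof of the Backdoor Theorem for Token Selection in Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Arora (2025) showed that single-head attention trained by gradient descent interpolates a poisoned dataset. Under five conditions on the training trajectory, the model also classifies clean inputs correctly and misclassifies triggered ones. We give a short proof of their theorem, using only Gaussian tail bounds and the descent lemma. In place of analyzing the limit of the attention weights, we keep one log-odds per sample above a fixed threshold. The proof needs only two of the five conditions and gives an explicit time from which the conclusions hold. It also shows that the attack succeeds on an explicit interval of time with no trajectory condition.

## 1. Introduction

A backdoor attack inserts a trigger into a few training examples and changes their labels. The attacker wants the trained model to obey the trigger and to behave normally without it. Wang and Arora (2025, Theorem 4.1) established such a guarantee for the token selection mechanism of attention.

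Their proof, the only one we know of, has thirteen auxiliary lemmas. It estimates the updates of every kind of signal and noise coefficient from both sides, compares loss derivatives across samples, and identifies the limit of each attention vector.

Much less information determines the sign of the output. Irrelevant tokens have almost no score and triggers have a very large one, so a small share of attention on the right tokens is enough. We show that this share is acquired early and never lost. This note makes three contributions.

1. We give a self-contained proof of the theorem in five lemmas, three of which concern the dynamics.
2. We remove three of the five trajectory conditions and make the starting time explicit.
3. We prove that the backdoor is present, unconditionally, on an explicit interval of time.

## 2. Related Work

### 2.1. Theory of Backdoor Attacks

Backdoor attacks go back to Gu et al. (2017), and Manoj and Blum (2021) relate them to excess capacity. Flynn et al. (2026) analyze generalized linear models in high dimension. Seddik and Seddik (2026) compare a linear classifier with a quadratic neuron. For the former they identify the poison fraction times the squared trigger strength as the governing quantity, and the same product appears below as $G$. These works do not study attention. Our model and the theorem we reprove are due to Wang and Arora (2025).

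### 2.2. Theoretical Analysis of Attention

Tarzanagh et al. (2023) describe token selection as a max-margin problem. Sakamoto and Sato (2025) bound attention probabilities from both sides to prove benign overfitting. Wang and Arora build on both works.

We borrow several ideas. The expansion of the iterate into signal and noise is standard (Cao et al., 2022), and both Sakamoto and Sato and Wang and Arora use it. Wang and Arora also use an induction to keep logit gaps from crossing a threshold (their Lemmas A.9 and A.10). Logarithmic growth under exponentially decaying gradients is familiar from Soudry et al. (2018). Charging movement of the iterate to a decrease of the loss is in the spirit of the "improve or localize" principle of Jin et al. (2018).

## 3. Problem Setup

**Notation.** The symbols $O,\Omega,\lesssim,\asymp$ hide absolute constants, which may depend on the constants declared fixed below but not on $C$ from Assumption 2. We write $x\ll y$ or $x=o(y)$ if $|x|/y$ is bounded by a function of $C$ that tends to zero as $C\to\infty$. All estimates are uniform in time and in the other parameters. We put $\Delta x(\tau)=x(\tau+1)-x(\tau)$.

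**Attention Model.** For $X=(x_1,\dots,x_T)^\top\in\mathbb R^{T\times d}$, the prediction is
$$f(X)=\nu^\top X^\top\mathbb S(XW^\top p),$$
where $\mathbb S$ is the softmax and $W$ is a fixed orthogonal matrix.

**Data Distribution.** Fix disjoint nonempty sets $\mathcal R,\mathcal P\subset[T]$, and put $\zeta_R=|\mathcal R|/T$, $\zeta_P=|\mathcal P|/T$ and $\rho=\zeta_R/\zeta_P$. Under $\mathcal D$, the label $y$ is uniform on $\{\pm1\}$. The tokens are $x_t=\mu_y+\epsilon_t$ for $t\in\mathcal R$ and $x_t=\epsilon_t$ otherwise, with independent $\epsilon_t\sim N(0,\Sigma)$.

**Poisoned Data Generation.** The triggered input $\tilde X$ is obtained by replacing each token in $\mathcal P$ by $\alpha\tilde\mu_{-y}$. The training set has $n/2$ samples of each class. The adversary triggers $\beta n/2\ge1$ samples of each class and flips their labels. We write $(X^i,y^i)$ for the resulting samples, and $\mathcal C_y$ and $\mathcal N_y$ for the clean and poisoned samples with $y^i=y$. Let $\mathcal C=\mathcal C_{+1}\cup\mathcal C_{-1}$.

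**Assumption 1.** The vectors $\mu_{\pm1},\tilde\mu_{\pm1}$ are pairwise orthogonal and have a common norm $m$.

**Optimization Procedure.** The head is fixed at
$$\nu=\frac{\kappa}{m^2}\cdot\frac1{2nT}\sum_{i,t}y^ix^i_t,\qquad \kappa\asymp1.$$
Starting from $p(0)=0$, we run gradient descent on $p$ with step size $\eta$ for the risk $\widehat L=\frac1n\sum_i\ell(y^if(X^i))$, where $\ell(z)=\log(1+e^{-z})$. The model at step $\tau$ is $f_\tau$.

**Assumption 2.** Let $\delta\in(0,1)$, $\iota=\log(Tn/\delta)$ and $D=\operatorname{Tr}\Sigma$. For a sufficiently large constant $C$:

- (A1) $D\ge Cn^2T^2\iota^2$.
- (A2) $m\ge C\max\{T^2\sqrt\iota,\ T\sqrt\iota\,D^{1/4},\ \sqrt{D/n}\}$.
- (A3) $\alpha\ge\max\{C\sqrt{T/\beta}\,\rho^{1/4},\ C\sqrt{\rho/\beta},\ 1/(\beta T)\}$.
- (A4) $\beta\le\min\{C\sqrt{\rho/\alpha^3},\ \sqrt\rho/(C\alpha T)\}$.
- (A5) $\eta\le C^{-1}\min\{1/\|\nabla_p\widehat L\|_{\rm Lip},\ 1/m^2,\ T^2/(\alpha m^2)\}$.

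These are the hypotheses of Wang and Arora, except that we need neither a diagonal $\Sigma$ nor their conditions on the $\Sigma$-inner products of the signals. We make two of their conventions explicit. The constant $C$ is large, as it is throughout their proof. The noise is normalized so that $\|\Sigma\|_{\rm op}=O(1)$, as the concentration bounds in their Lemma A.4 require. Appendix B shows that the statement is false if this normalization is omitted.

We use (A3) and (A4) only through the following consequences:
$$\rho\ge1,\qquad C^2T\sqrt\rho\le G:=\alpha^2\beta\le C^2T^2,\qquad \alpha\beta\le\frac{\sqrt\rho}{CT}.\tag{1}$$
The lower bound on $G$ and the bound on $\alpha\beta$ are immediate. The inequality $\alpha\beta\ge1/T$ then gives $\rho\ge C^2$ and $G=\alpha^3\beta^2/(\alpha\beta)\le C^2\rho T\le C^2T^2$.

## 4. Main Results

**Definition 1** (Trajectory conditions). Let $s^i(\tau)=\mathbb S(X^iW^\top p(\tau))$ and $\mathfrak G^i_r=\big(\sum_{t\in\mathcal R}s^i_t\big)\big(1-\sum_{t\in\mathcal R}s^i_t\big)$. For fixed constants $C_2,C_3>0$, the second and third conditions of Wang and Arora at time $\tau$ are
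$$\zeta_R\sum_{\tau'\le\tau}\sum_{i\in[n]}\mathfrak G_r^i(\tau')>\frac{C_2}{T}\sum_{\tau'\le\tau}\sum_{i\in[n]}\sum_{t\notin\mathcal P}s^i_t(\tau')\big(1-s^i_t(\tau')\big),\tag{C2}$$
$$\zeta_R\sum_{\tau'\le\tau}\sum_{i\in\mathcal C_y}\mathfrak G_r^i(\tau')>C_3\,\alpha^2\beta\zeta_P\sum_{\tau'\le\tau}\sum_{i\in\mathcal N_{-y}}\mathfrak G_r^i(\tau')\qquad(y=\pm1).\tag{C3}$$

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, where (A3) and (A4) may be weakened to (1). Let*
$$\tau_0=\left\lceil\frac{4}{\kappa(1-2\beta)\zeta_R\,\eta m^2}\right\rceil .$$
*With probability at least $1-\delta$ over the training set, the following statements hold for every $\tau\ge\tau_0$.*

1. *The model interpolates: $\operatorname{sign}f_\tau(X^i)=y^i$ for all $i\in[n]$.*
2. *Suppose that (a) conditions (C2) and (C3) hold at time $\tau$, or (b) $\tau\le\alpha^2\beta\,\tau_0$, or (c) $|\mathcal R|=1$. Then, for a fresh $(X,y)\sim\mathcal D$,*
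$$\mathbb P[\operatorname{sign}f_\tau(X)\ne y]\le\delta,\qquad \mathbb P[\operatorname{sign}f_\tau(\tilde X)=y]\le\delta.$$

Parts 1 and 2(a) contain the theorem of Wang and Arora, without their first, fourth and fifth conditions. The interval in (b) extends at least to $C^2T\tau_0$. Case (c) is excluded by (A3) and (A4) but allowed by (1), for example with $|\mathcal R|=|\mathcal P|=1$, $\alpha=C^3T^2$ and $\beta=C^{-4}T^{-3}$.

## 5. Proof Sketch

The *signed score* of a token is $y^i\nu^\top x_t^i$. Let $a=\kappa(1-2\beta)\zeta_R/4$. Relevant tokens score about $a$ in clean samples and about $-a$ in poisoned samples. Irrelevant tokens score about $0$. Triggers have a score $b\asymp G\zeta_P\gg1$ that depends only on the label.

The *target* of a sample is $\mathcal R$ if it is clean and $\mathcal P$ if it is triggered. Let $S$ be the attention it places on its target, and define
$$\Gamma=\log\frac{S}{1-S}+\begin{cases}\log\dfrac{1-\zeta_R}{\zeta_R}&\text{for a clean sample},\\[2mm] \log\dfrac b{10\kappa}&\text{for a triggered sample}.\end{cases}\tag{2}$$
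The shifts are chosen so that $\Gamma\ge-2$ gives the desired output. Interpolation therefore follows from one statement.

**Lemma 5.1.** *With probability at least $1-\delta$, we have $\Gamma^i(\tau)\ge-1$ for all $i\in[n]$ and $\tau\ge\tau_0$.*

The argument has three steps.

1. **Logarithmic growth (Lemma A.3).** The gradient decays exponentially in the logit gaps. The signal logit therefore grows like $\log\tau$, and the trigger logit, which competes against it, like $2\log\tau$. This lasts while competition among the relevant tokens of a sample is negligible. Ensuring that is the only use of (C2) and (C3).
2. **Early phase (Lemma A.4).** At first, poisoned samples with the same label are nearly alike. If one has small $\Gamma$, then most do, and their joint gradient raises the trigger logit. By the end of this phase the loss is almost minimal.
3. **Late phase (Lemma A.5).** Near the threshold, a sample's own gradient pushes $\Gamma$ up. Overcoming this push takes a large total gradient, which lowers the loss. Too little loss remains for $\Gamma$ to reach $-1$.

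For the test guarantees, we compare a fresh sample with a typical training sample when $\tau$ is moderate, and use the growth rates when $\tau$ is large.

Unlike Wang and Arora, we do not show that attention converges. We also need no bound on the ratio of loss derivatives. Their Lemma A.7 derives one by treating all scores as bounded by an absolute constant, whereas $b$ grows with $C$. The proof below allows for large $b$.

## 6. Conclusion

The backdoor theorem follows from a threshold on one log-odds per sample, maintained first by the joint gradient of a group and then by descent of the loss. We have not addressed the extensions that Wang and Arora mention outside their theorem, such as clean-label attacks. We also leave open whether the test guarantees hold for all large $\tau$ without any trajectory condition when $|\mathcal R|\ge2$.

## A. Proofs for Section 4

### A.1. Parameters and Scores

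Divide all tokens by $m$, and put $q=mW^\top p$, $\hat\nu=m\nu$ and $h=\eta m^2\le1/C$. The logit of a token $x$ is then $\langle q,x\rangle$. The vector $q$ follows gradient descent with step $h\le1/\|\nabla_q\widehat L\|_{\rm Lip}$, and $\tau_0=\lceil1/(ha)\rceil$.

The signals become orthonormal vectors $e_{\pm1},\tilde e_{\pm1}$. Each token is either a trigger $\alpha\tilde e_{\pm1}$ or a *noisy* token $e_{\pm1}+\xi$ or $\xi$, where $\xi=\epsilon/m$. We call $\langle q,\xi\rangle$ a *noise logit*. Put
$$\theta=\frac D{nm^2},\qquad\omega_0=\frac{\sqrt\iota}m,\qquad\omega=\omega_0+\frac{\sqrt{D\iota}}{m^2}+\frac\theta G,\qquad\chi=\frac{\theta+1/n}{T}.$$
Here $\omega$ will bound the errors due to noise, and $\chi$ measures the influence of a sample on itself.

**Lemma A.1.** *We have*
$$C^2T\le G\le\alpha\le1/\beta\le n,\qquad\alpha\beta\le\zeta_R\asymp a,\qquad G\zeta_P\ge C^2\sqrt{|\mathcal R|},\tag{3}$$
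$$\theta,\ \alpha\omega_0,\ G\omega\ll1,\qquad\omega\ll\chi,\qquad\alpha\omega_0\ll\alpha^2/n+\theta/T.\tag{4}$$

*Proof.* Line (3) follows from (1), $1\le\rho\le|\mathcal R|$ and $\beta n\ge1$.

Assumption (A2) gives $\theta\le C^{-2}$, and (A1) gives $\theta/n\ge CT^2\omega_0^2$. Hence $\alpha^2\omega_0^2\le G\theta/(CT^2)\le1/C$. The AM–GM inequality gives $\chi\ge\sqrt C\,\omega_0$ and $\alpha^2/n+\theta/T\ge\sqrt C\,\alpha\omega_0$.

The middle term of $\omega$ is at most $\theta/(\sqrt C\,T)$ by (A1). It is also at most $1/(G\sqrt\iota)$ by (A2) and (1), where $\iota\ge\log n\ge\log C$. Together with $C^2T\le G\le\alpha$, these bounds give $\omega\ll\chi$ and $G\omega\ll1$. ∎

**Lemma A.2.** *With probability at least $1-\delta$ the following hold. For all training noise vectors and each of the four unit signals $e$,*
$$\langle\xi^i_t,\xi^j_{t'}\rangle=n\theta\,\mathbf 1_{(i,t)=(j,t')}+O(\omega),\qquad\langle\xi^i_t,e\rangle=O(\omega_0).\tag{5}$$
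*The signed score $u^i_t=y^i\langle\hat\nu,x^i_t\rangle$ of a trigger is a number $b\asymp G\zeta_P$ depending only on $y^i$. For a noisy token,*
$$u^i_t=\frac{\kappa\theta}{2T}+O(a\omega)+\begin{cases}a&t\in\mathcal R,\ i\text{ clean},\\-a&t\in\mathcal R,\ i\text{ poisoned},\\0&t\notin\mathcal R,\end{cases}\tag{6}$$
*and in particular $|u^i_t|\le2a$. Finally, $\langle\hat\nu,e_y\rangle=ya+O(a\omega)$ and $\omega_0\|\hat\nu\|\lesssim a\omega$.*

*Proof.* Let $\epsilon\sim N(0,\Sigma)$, and let $z$ be independent of $\epsilon$. Each of the bounds
$$|\langle\epsilon,z\rangle|\lesssim\|z\|\sqrt x,\qquad\big|\|\epsilon\|^2-D\big|\lesssim\sqrt{Dx}+x$$
fails with probability at most $2e^{-x}$. The first is the Gaussian tail bound, and the second follows from Laurent and Massart (2000, Lemma 1). We use them $O(n^2T^2)$ times with $x=4\iota$, so the total failure probability is at most $\delta$. They give (5) directly.

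Let $\bar\xi=\frac1{2nT}\sum y^i\xi^i_t$, the sum being over noisy tokens. Before poisoning, $\bar\xi$ is distributed as $O(1/\sqrt{nT})$ times one noise vector. The same is true after removing any one term, and what remains is independent of that term. Since $n\ge T$, we obtain
$$\|\bar\xi\|\lesssim\frac{\sqrt D}{mT},\qquad\langle\bar\xi,e\rangle=O\Big(\frac{\omega_0}T\Big),\qquad y^i\langle\bar\xi,\xi^i_t\rangle=\frac\theta{2T}+O\Big(\frac\omega T\Big).$$
Poisoning deletes or negates at most $\beta nT\le n$ terms, and the diagonal term keeps the sign $(y^i)^2=1$. By (5), all three estimates persist. Counting signal tokens gives
$$\hat\nu=a(e_{+1}-e_{-1})+\tfrac14\kappa\alpha\beta\zeta_P(\tilde e_{+1}-\tilde e_{-1})+\kappa\bar\xi.$$
The remaining claims follow from $\alpha\beta\lesssim a$, $1/T\lesssim a$ and $\alpha\omega_0\ll1\ll G\zeta_P$. ∎

From now on we work on this event.

### A.2. One Gradient Step

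We omit the sample index when it is clear. Let $\bar u=\sum_ts_tu_t=y^if(X^i)$ and $g=1/(1+e^{\bar u})$. Differentiating the softmax gives
$$v:=-\nabla_q\widehat L=\frac1n\sum_{i,t}c^i_tx^i_t,\qquad c_t=g\,s_t(u_t-\bar u)=g\sum_{t'}s_ts_{t'}(u_t-u_{t'}).\tag{7}$$
Note that $\sum_tc_t=0$. Let $\varphi$ be the sum of $c_t$ over the target. Pairs inside the target cancel in (7), so
$$\varphi\asymp aS(1-S)\quad\text{(clean)},\qquad\varphi\asymp g\,bS(1-S)\quad\text{(poisoned)}.\tag{8}$$

A clean sample has $\sum_t|c_t|\lesssim a$. In a poisoned sample, triggers have $c_t>0$ and noisy tokens have $c_t\le4as_t$. Moreover $\varphi\lesssim1$, because $g\le e^{2a-bS}$, and hence $\sum_t|c_t|\lesssim1$. As $\alpha\beta\lesssim a$, it follows that
$$M:=\frac1n\Big(\sum_{\rm noisy}|c^i_t|+\alpha\sum_{\rm triggers}c^i_t\Big)\lesssim a.$$

The signal $e_y$ occurs in two *groups* of samples, $\mathcal C_y$ and $\mathcal N_{-y}$. Their signal and trigger logits are $\Lambda=\langle q,e_y\rangle$ and $\Pi=\langle q,\alpha\tilde e_{-y}\rangle$. All statements below hold for both values of $y$. By (5),
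$$\begin{aligned}\Delta\Lambda&=\frac hn\sum_{i\in\mathcal C_y}\varphi^i+\frac hn\sum_{k\in\mathcal N_{-y}}\sum_{t\in\mathcal R}c^k_t+O(h\omega M),\\ \Delta\Pi&=\frac{h\alpha^2}n\sum_{k\in\mathcal N_{-y}}\varphi^k+O(h\alpha\omega_0M),\\ \Delta\langle q,\xi^i_t\rangle&=h\theta c^i_t+O(h\omega M).\end{aligned}\tag{9}$$
In one step, the logit of a noisy token thus rises by at most $O(ha)$ and falls by at most $O(h)$, while $\Pi$ falls by at most $o(ha)$. In particular, for every sample and at every time,
$$\Delta\Gamma\ge-1/2.\tag{10}$$

Call a time $\tau$ *regular* if
$$\Gamma^i(\tau)\ge-1\ \text{ for all clean }i,\qquad\Gamma^k(\tau)\ge\min\{\Gamma^k(0)+Tha\tau,\,-1\}\ \text{ for all poisoned }k.\tag{11}$$
Since $\Gamma^k(0)\ge-\log T$, the minimum equals $-1$ when $\tau\ge\tau_0$.

At a regular time, a clean sample has $S\gtrsim\zeta_R\gg\omega$. By (6),
$$-c_t\gtrsim aS\,s_t\qquad(t\notin\mathcal R).\tag{12}$$
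A poisoned sample has $S\gtrsim\min\{\zeta_P,1/b\}\gtrsim1/G$. If also $\tau\ge\tau_0$, then for $t\notin\mathcal P$ we have $\bar u-u_t\ge bS/2-4a(1-S)\ge(5/e-1)\kappa(1-S)$. Therefore
$$-c_t\gtrsim g(1-S)s_t\qquad(t\notin\mathcal P,\ \tau\ge\tau_0).\tag{13}$$

### A.3. Logarithmic Growth

Let $H=\log(1+h\tau)$. Define the following nondecreasing functions of $\tau$, with summands evaluated at time $\tau'$:
$$\lambda_y=\frac hn\sum_{\tau'<\tau}\sum_{i\in\mathcal C_y}\varphi^i,\qquad\pi_y=\frac{h\alpha^2}n\sum_{\tau'<\tau}\sum_{k\in\mathcal N_{-y}}\varphi^k,$$
$$B=h\sum_{\tau'<\tau}M,\qquad F=\frac{ha\omega}n\sum_{\tau'<\tau}\sum_{i\in\mathcal C}\ \sum_{t\ne t'\in\mathcal R}s^i_ts^i_{t'}.$$
We usually drop the subscript $y$. The quantity $F$ measures competition among relevant tokens. Call $\tau$ *tame* if $F\le1+H+\lambda_{+1}+\lambda_{-1}$.

**Lemma A.3.** *Suppose that $\tau$ is tame and all earlier times are regular. Then at time $\tau$:*

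1. *$B\lesssim1+H$, $\ \Lambda=H+O(G)+o(H)$, and $\Pi=2H+O(G)+o(H)$.*
2. *Suppose also that $\omega(1+H)\ll1$. Then $\Lambda\ge-o(1)$, and every clean sample has $\Gamma\ge-o(1)$. All noise logits of poisoned samples are at most $o(1)$. In at least half of the samples of each poisoned group, they are all $o(1)$ in absolute value.*

*Proof.* **Summing the steps.** Let $w^i_t=h\sum_{\tau'<\tau}c^i_t$ and $V^i=h\sum_{\tau'<\tau}\sum_t|c^i_t|$. Recall that the positive and negative parts of $(c_t)_t$ have equal mass.

In a clean sample, the coefficients outside $\mathcal R$ are negative by (12) and sum to $-\varphi$. By (7), the negative mass inside $\mathcal R$ is $O(a\omega)\sum_{t\ne t'\in\mathcal R}s_ts_{t'}$.

In a poisoned sample, noisy tokens have positive coefficients only before $\tau_0$, by (13). These contribute at most $4ah\tau_0\lesssim1$ in total. Hence $w^k_t\le O(1)$ for noisy tokens, and $V^k\lesssim1+h\sum_{\tau'<\tau}\varphi^k$.

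These observations and (9) give
$$B\lesssim1+F+\sum_y(\lambda_y+\pi_y/\alpha),\tag{14}$$
$$\Lambda=\lambda+O(\beta+\pi/\alpha^2+\omega B),\qquad\Pi=\pi+o(B),\qquad\langle q,\xi^i_t\rangle=\theta w^i_t+O(\omega B).\tag{15}$$
Here $\pi/\alpha^2\le B/\alpha=o(B)$. A clean sample has $\sum_{t\in\mathcal R}w_t\ge0$ and $w_t\le0$ outside $\mathcal R$. Applying Jensen's inequality on $\mathcal R$ for clean samples, and $w_t^k\le O(1)$ for poisoned ones, we get
$$\Gamma^i\ge\Lambda-O(\omega B)\quad\text{(clean)},\qquad\langle q,\xi^k_t\rangle\le O(\theta+\omega B)\quad\text{(poisoned)}.\tag{16}$$
Estimates (15) and (16) also hold at earlier times. In their error terms we may always use $B=B(\tau)$.

**Upper bounds.** Suppose that $x(0)=0$, $K\ge0$ and $0\le\Delta x\le\min\{J,he^{K-x}\}$ at all times before $\tau$. Then
$$x(\tau)\le K+H+J+1.$$
Indeed, the sequence overshoots $K+H$ by at most $J$, and its later increments total at most $h\tau e^{-H}\le1$.

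By (8) and (2), a clean sample has $\varphi\lesssim a(1-S)/S\lesssim e^{-\Gamma}$. So (15) and (16) give $\Delta\lambda(\tau')\lesssim\min\{1,he^{o(B)-\lambda(\tau')}\}$ for $\tau'<\tau$. Therefore
$$\lambda\le H+O(1)+o(B).$$
Similarly, a poisoned sample has $1-S\lesssim Te^{\lambda(\tau)-\pi(\tau')+o(B)}$ at time $\tau'$. Hence $\Delta\pi(\tau')\lesssim G\min\{1,hbTe^{\lambda(\tau)-\pi(\tau')+o(B)}\}$. Since $\log(GbT)\lesssim G$, this gives
$$\pi\le2H+O(G)+o(B).$$
Insert these bounds and tameness into (14), and use $G\le\alpha$. We get $B\lesssim1+H+o(B)$, so $B\lesssim1+H$.

**Typical samples.** Call a sample *typical* if $V^i$ is at most four times its group average. At least three quarters of each group are typical. The average is $O(B)$ in a clean group and $O(1+\pi/G)=O(1+H/G)$ in a poisoned group. By (15) and $\theta/G\le\omega$, at all times up to $\tau$ the noise logits of a typical sample have absolute value
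$$o(1+H)\quad\text{(clean)},\qquad O(\theta+\omega(1+H))\quad\text{(poisoned)}.\tag{17}$$

**Lower bounds.** We claim that $\lambda\ge H-O(G)-o(H)$ and $\pi\ge2H-O(G)-o(H)$. We may assume $H\ge1$, so that $h\tau\ge e^H/2$.

Since $\lambda+\pi/G\lesssim H$, there is a time $\tau'<\tau$ at which the averages of $\varphi$ over $\mathcal C_y$ and over $\mathcal N_{-y}$ are both $O(He^{-H})$. By Markov's inequality, each group then contains a typical sample with $\varphi\lesssim He^{-H}$.

Regularity and (8) give $\varphi\ge e^{-O(G)}(1-S)/S$, because $a,S\gtrsim1/G$ and $g\ge e^{-O(G)}$. By (17), the ratio $(1-S)/S$ is at least $T^{-1}e^{-\Lambda-o(H)}$ for the clean sample and at least $T^{-1}e^{\Lambda-\Pi-o(H)}$ for the poisoned one. Taking logarithms and using $\log H\le\log G+H/G$, we find
$$\min\{\Lambda(\tau'),\ \Pi(\tau')-\Lambda(\tau')\}\ge H-O(G)-o(H).$$
The claim follows from (15) and the monotonicity of $\lambda$ and $\pi$. Applying (15) at time $\tau$ proves part 1.

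These bounds also give $\pi\lesssim\lambda+G$. Since $G/\alpha^2=\beta$, (15) yields
$$\Lambda\ge(1-o(1))\lambda-O(\beta+\omega B)\ge-O(\beta+\omega B).$$
Part 2 now follows from (16) and (17). ∎

### A.4. The Threshold Is Never Crossed

Let $\tau_1=\big\lceil\frac1{ha\omega}\log\frac1{a\omega}\big\rceil$. Since $G\omega\ll1$, we have $\tau_1\ge G\tau_0$.

**Lemma A.4.** *Every $\tau\le\tau_1$ is tame and satisfies (11) with $-1/2$ in place of $-1$. Moreover, $\widehat L(q(\tau_1))-\inf\widehat L\lesssim\omega$.*

*Proof.* By concavity, $a\omega x\le\log(1+x)$ for $0\le x\le\frac1{a\omega}\log\frac1{a\omega}$. For $\tau\le\tau_1$ this gives $F\le a\omega h\tau\le1+H$, so $\tau$ is tame. Also $\omega(1+H)\lesssim\omega\log(1/\omega)\ll1$, because $a\ge\omega$.

We prove the strengthened form of (11) by induction. It holds at time $0$. Suppose it holds through time $\tau<\tau_1$. Lemma A.3(2) at time $\tau+1$ settles the clean samples.

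Consider a poisoned sample $k$. If $\Gamma^k(\tau)>0$, use (10). Otherwise it suffices to show that $\Delta\Gamma^k\ge Tha$. The logits of samples in the group of $k$ differ only through noise. By Lemma A.3(2) at time $\tau$, at least half of these samples therefore have $\Gamma\le\Gamma^k+o(1)\le1$. For them $bS\lesssim1$, so $g\asymp1$, $1-S\asymp1$ and $\varphi\asymp bS\gtrsim\min\{b\zeta_P,1\}$. By (3),
$$G\min\{b\zeta_P,1\}\asymp\min\{b^2,G\}\gg|\mathcal R|\asymp Ta.$$
Thus (9) gives $\Delta\Pi\gg Tha$. The noisy tokens of sample $k$ gain at most $O(ha)$ in logit, which completes the induction.

Finally, some $\tau'<\tau_1$ has $M\le B(\tau_1)/(h\tau_1)\lesssim a\omega$. At that time the convexity and monotonicity of $\ell$ give
$$\widehat L-\inf\widehat L\le\frac1n\sum_ig^i\big(\max_tu^i_t-\bar u^i\big).$$
A clean term is $O(a\omega+a(1-S))=O(a\omega+\varphi/a)$, because $S\gtrsim a$. A poisoned term equals $\varphi/S\lesssim\alpha\varphi$. The right side is therefore $O(a\omega+M/a)=O(\omega)$. The descent lemma,
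$$\Delta\widehat L\le-\tfrac h2\|v\|^2\qquad\text{for }h\le1/\|\nabla_q\widehat L\|_{\rm Lip},$$
carries this bound to time $\tau_1$. ∎

**Lemma A.5.** *Every time is regular.*

*Proof.* We first show that, at a regular time $\tau\ge\tau_1$, any sample with $\Gamma\in[-1,0]$ satisfies
$$\Delta\Gamma\ge-O(h\|v\|^2/\chi).\tag{18}$$

We use an elementary estimate. Let $\tilde s$ be the attention conditioned on a set $A$ of tokens, so that $\sum_{t\in A}\tilde s_t^2\ge1/|A|$. If $c_t\gtrsim\varphi\tilde s_t$ on $A$, then Jensen's inequality gives
$$\log\sum_{t\in A}\tilde s_te^{h\theta c_t}\ge\Omega(h\theta\varphi/|A|).$$
If instead $-c_t\gtrsim\varphi\tilde s_t$ on $A$, the left side is at most $-\Omega(h\theta\varphi/|A|)$, since $e^{-x}\le1-x/2$ on $[0,1]$. By (9), the left side is the contribution of the sample's own noise to the change in the log-sum-exp of its logits over $A$.

*Clean samples.* Here $S\asymp\zeta_R$ and $1-S\asymp1-\zeta_R\gg\omega$, so $\varphi\asymp a\zeta_R(1-\zeta_R)\gtrsim a/T$. By (6), $c_t\gtrsim a(1-S)s_t\asymp\varphi\tilde s_t$ on $\mathcal R$. By (12), $-c_t\gtrsim\varphi\tilde s_t$ on the complement.

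By (13), the poisoned sum in the formula for $\Delta\Lambda$ is at least $-\frac hn\sum_k\varphi^k$. This is at least $-h\|v\|/\alpha-O(ha\omega)$, by the formula for $\Delta\Pi$ and the bound $\Delta\Pi\le h\alpha\|v\|$. Every term of the clean sum is positive. Therefore
$$\frac{\Delta\Gamma}h\ge\frac\varphi n+\Omega\Big(\frac{\theta\varphi}{|\mathcal R|}+\frac{\theta\varphi}{T-|\mathcal R|}\Big)-O(a\omega)-\frac{\|v\|}\alpha\ \ge\ a\big(\Omega(\chi)-\|v\|\big),$$
where we used $\omega\ll\chi$ and $1/\alpha\le a$.

*Poisoned samples.* Here $bS$, $1-S$, $g$ and $\varphi$ are all of order one, and (13) gives $-c_t\gtrsim\varphi\tilde s_t$ outside $\mathcal P$. Using (9), $|\Delta\Lambda|\le h\|v\|$ and (4), we get
$$\frac{\Delta\Gamma}h\ge\Omega\Big(\frac{\alpha^2}n+\frac\theta T\Big)-O(\alpha\omega_0+\omega)-\|v\|\ \ge\ \Omega(\chi)-\|v\|.$$

In both cases (18) follows from $x-\|v\|\ge-\|v\|^2/(4x)$ for $x>0$.

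The descent lemma and Lemma A.4 give $\sum_{\tau\ge\tau_1}h\|v\|^2\lesssim\omega$. Suppose there were a first time, necessarily after $\tau_1$, at which some sample has $\Gamma<-1$. This sample had $\Gamma\ge-1/2$ at time $\tau_1$. By (10), it also had $\Gamma\ge-1/2$ just after any time with $\Gamma>0$. It must therefore have lost more than $1/2$ in steps to which (18) applies. Those steps lose $O(\omega/\chi)=o(1)$ in total, a contradiction. ∎

Lemma 5.1 follows from Lemma A.5 and the sentence after (11).

### A.5. Proof of Theorem 4.1

**Interpolation.** Suppose a sample has $\Gamma\ge-2$. If it is clean, then $S\gtrsim\zeta_R\gg\omega$, and (6) gives $\bar u\ge aS-O(a\omega)>0$. If it is poisoned, then
$$\bar u\ge bS-2a(1-S)\ge\big(10e^{-2}-\tfrac12\big)\kappa(1-S)>0.$$
Part 1 follows from Lemma 5.1.

**Each of (a), (b) and (c) makes $\tau$ tame.** In case (c), $F=0$. Case (b) follows from Lemma A.4.

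In case (a), let $U=\sum_{\tau'\le\tau}\sum_{i\in\mathcal C}\mathfrak G^i_r(\tau')$. By (8), $haU/n\lesssim1+\lambda_{+1}+\lambda_{-1}$. By (C3) and $G\zeta_P\ge1$, the corresponding sum over poisoned samples is $O(U)$. Since $\sum_{t\ne t'\in\mathcal R}s_ts_{t'}\le\sum_{t\notin\mathcal P}s_t(1-s_t)$, condition (C2) gives
$$F\lesssim\frac{ha\omega}n\,TU\lesssim T\omega\,(1+\lambda_{+1}+\lambda_{-1}).$$
As $T\omega\ll1$, the time $\tau$ is tame. By Lemma A.5, Lemma A.3 therefore applies in all three cases.

**Test samples.** Condition on the training set. By (5) and (7), $\|q\|\lesssim(1+\sqrt D/m)B$, so $\omega_0\|q\|\lesssim\omega(1+H)$. With probability at least $1-\delta$, all $T$ noise vectors of a fresh sample satisfy
$$|\langle q,\xi_t\rangle|\lesssim\omega(1+H),\qquad|\langle\hat\nu,\xi_t\rangle|\lesssim\omega_0\|\hat\nu\|\lesssim a\omega.$$
Sign the scores of $X$ by $y$ and those of $\tilde X$ by $-y$. They obey (6) without the term $\kappa\theta/(2T)$, and triggers score $b$. As in the proof of interpolation, it is enough to show $\Gamma\ge-2$ for both inputs.

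By Lemma A.3(1), there is a constant $K\ge1$ such that $H\ge KG$ implies $\min\{\Lambda,\Pi-\Lambda\}\ge H/2$. In that case both inputs have $\Gamma\ge H/2-o(H)-\log T\ge0$.

If $H<KG$, then $\omega(1+H)\ll1$. The fresh noise logits are then $o(1)$, and Lemma A.3(2) applies. The clean input has $\Gamma\ge\Lambda-o(1)\ge-o(1)$. For the triggered input, choose $k\in\mathcal N_{-y}$ whose noise logits are all $o(1)$ in absolute value. The logits of $\tilde X$ and $X^k$ agree up to $o(1)$, so Lemma 5.1 gives $\Gamma\ge\Gamma^k-o(1)\ge-2$. This proves part 2. ∎

## B. The Noise Normalization

We show that the condition $\|\Sigma\|_{\rm op}=O(1)$ cannot simply be dropped. Fix admissible $C,T,\mathcal R,\mathcal P,\alpha,\beta,\delta$. Take $d=4$, $\Sigma=\sigma^2I_4$ and $m=2C\sigma/\sqrt n$. For each $n$, Assumptions 1 and 2 hold once $\sigma$ is large and $\eta$ is small.

Consider the eight balls of radius $\sigma/4$ centered at $\pm\sigma$ times the coordinate vectors. As $n\to\infty$, with probability tending to one, each ball contains all $T$ tokens of some clean sample labeled $-1$. Every nonzero $\nu$ has positive inner product with all points of one of these balls. The corresponding sample is misclassified for every $p$, so interpolation fails.
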